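# Limits of comparing players by counting minimal winning coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Winder matrix of a simple game records how many minimal winning coalitions of each size contain each player. It gives the Holler and Deegan-Packel indices and, for a linear game, the strict desirability ordering. We establish how much more it can give. A weighted voting game is determined by its matrix among all simple games, although $2^{\Omega(n^2)}$ weighted voting games on $n$ players can share their Holler and Deegan-Packel values. For linear games the matrix fails completely. For every $n$ and $\varepsilon>0$ there is a single matrix such that every $n$-player linear game, with players numbered by desirability, has its Banzhaf and Shapley-Shubik indices reproduced to within $\varepsilon$ by a larger linear game with that matrix.

We also prove unconditional lower bounds for randomized algorithms that read the minimal winning coalitions as a stream. Computing exact Banzhaf or Shapley-Shubik values of a linear game in one pass needs $\Omega(2^{n/2}/n^{3/2})$ bits, while polynomially many bits suffice in two passes. Testing linearity in $r$ passes needs $\Omega(2^n/(rn^{5/2}))$ bits, while weightedness can be tested deterministically in one pass with $O(n^3)$ bits.

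## 1 Introduction

### 1.1 Overview

Aziz [2] studies how to compare the players of a simple game given by its minimal winning coalitions. His positive results on desirability and power indices use one table of counts, which goes back to Winder [17]. The entry $d_{k,i}$ is the number of minimal winning coalitions of size $k$ that contain player $i$. Algorithm 1 of [2] tests linearity by Makino's method [12], fills in this table, and reads off the strict desirability ordering. The Holler and Deegan-Packel values are weighted column sums of the same table. Banzhaf values, in contrast, are shown there to be #P-complete for general simple games.

It is natural to ask whether these results use everything in the table. Does it tell us how much more influential one player is than another? Could it, or some other small summary, replace the separate test for linearity? We show that the answers are yes for weighted voting games and no for linear games.

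- The table identifies a weighted voting game among all simple games, and the game can be recovered in time polynomial in its numbers of players and minimal winning coalitions (Propositions 3.2 and 3.3). The two classical column sums are far from sufficient (Proposition 4.1).
- One table is shared by approximations of *all* simple games on $n$ players, and the approximation is linear whenever the original is linear with players numbered by desirability (Theorem 5.1). In particular, two linear games can have the same table while one player holds almost all the power in the first and almost none in the second (Corollary 5.2).
- No summary of subexponential size built in one pass gives exact Banzhaf or Shapley-Shubik values of linear games. Polynomially many passes with polynomial memory cannot test linearity (Propositions 6.2 and 6.3).

The closest earlier result is Chow's theorem [3], by which a weighted voting game is determined by the number of winning coalitions and the numbers containing each player. Proposition 3.2 applies Chow's argument to one size at a time. When all minimal winning coalitions have the same size, the table is the degree sequence of a hypergraph. In that setting it is known that threshold families are determined by their degree sequences and that shifted families need not be; see Klivans and Reiner [9]. Theorem 5.1 strengthens the latter from non-uniqueness to approximation of every game. Fried [5] considers distinct games that share a different table, which counts swings. We are not aware of earlier versions of the results listed above.

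### 1.2 Outline

Section 2 fixes notation. Sections 3 and 4 treat weighted voting games. Section 5 contains the main construction, and Section 6 contains the lower bounds for arbitrary summaries. Section 7 collects the results and some open problems.

## 2 Background

### 2.1 Definitions

We write $[n]=\{1,\dots,n\}$, and $S+i$ and $S-i$ for adding and removing a player.

**Definitions 2.1.** A *simple game* on $[n]$ is a monotone map $v:2^{[n]}\to\{0,1\}$ with $v(\emptyset)=0$ and $v([n])=1$. Its set of minimal winning coalitions (MWCs) is $W^m$, and $m=|W^m|$. It is a *weighted voting game* (WVG) $[q;w_1,\dots,w_n]$ if $S$ wins exactly when $w(S)=\sum_{i\in S}w_i\ge q$.

**Definitions 2.2.** The *Winder matrix* $D(v)$ has entries
$$d_{k,i}=|\{S\in W^m: |S|=k,\ i\in S\}|.$$
The *Holler value* of $i$ is $\sum_k d_{k,i}$ and the *Deegan-Packel value* is $\sum_k d_{k,i}/k$. Scaling each vector to have sum one gives the corresponding index. For a family $F$ of coalitions, $\deg F$ is the sum of their incidence vectors.

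**Definitions 2.3.** Let $X$ contain each player independently with probability $p$, and put
$$I_i^p(v)=\Pr[v(X+i)\ne v(X-i)].$$
The *Banzhaf value* of $i$ is $2^{n-1}I_i^{1/2}(v)$, and the *Banzhaf index* $\beta(v)$ is the vector of these values scaled to have sum one. By Owen's formula [14], the *Shapley-Shubik index* is $\phi_i(v)=\int_0^1 I_i^p(v)\,dp$. It also has sum one.

### 2.2 Linear games and shifted families

**Definitions 2.4.** Player $i$ is *at least as desirable* as $j$, written $i\succeq j$, if $v(S+i)\ge v(S+j)$ for all $S$ containing neither. A game is *linear* if any two players are comparable, and *directed* if $1\succeq2\succeq\dots\succeq n$. The *strict desirability ordering* of a linear game is its ordered list of classes of equally desirable players.

Every WVG is linear. In a linear game, $i\succeq j$ if and only if column $i$ of $D(v)$ is lexicographically at least column $j$ ([17]; [2, Proposition 5.6]).

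**Definitions 2.5.** For coalitions of equal size, $S\sqsupseteq T$ means that $|S\cap[j]|\ge|T\cap[j]|$ for all $j$. Equivalently, $S$ arises from $T$ by repeatedly replacing a member by a smaller-numbered non-member. A family of $k$-sets is *shifted* if it is closed upwards under $\sqsupseteq$.

A non-empty shifted family is the set of MWCs of a directed game. We also need the following standard fact (see [4, Chapter 8]).

**Lemma 2.6.** *In a directed game, a coalition $X$ wins if and only if $X\cap[\max S]=S$ for some $S\in W^m$, and this $S$ is unique.*

*Proof.* Let $X$ win, and take the least $j$ for which $S=X\cap[j]$ wins. Then $S-j$ loses. Every other $i\in S$ satisfies $i\succeq j$, so $S-i$ loses too. Hence $S\in W^m$. Uniqueness holds because initial segments of $X$ are nested. The converse is clear. □

So if each player $i$ joins independently with probability $x_i$, the probability of winning in a directed game is
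$$\sum_{S\in W^m}\ \prod_{i\in S}x_i\prod_{i\notin S,\ i<\max S}(1-x_i).\tag{1}$$
The number $I_i^p$ is the partial derivative of (1) with respect to $x_i$ at $(p,\dots,p)$.

## 3 Weighted voting games

For a simple game, let $M_k$ be the family of MWCs of size $k$. Let $U_k\supseteq M_k$ be the family of $k$-sets that contain no smaller MWC. Row $k$ of the Winder matrix is $\deg M_k$, and its entries sum to $k|M_k|$.

**Lemma 3.1.** *Let $v=[q;w_1,\dots,w_n]$. If $M\subseteq U_k$, $|M|=|M_k|$ and $M\ne M_k$, then $w\cdot\deg M<w\cdot\deg M_k$.*

*Proof.* A member of $U_k$ wins exactly when it lies in $M_k$. So every member of $M_k\setminus M$ has weight at least $q$, and every member of $M\setminus M_k$ has weight less than $q$. These two families have the same positive cardinality. □

**Proposition 3.2.** *If $v$ is a WVG and $v'$ is any simple game with $D(v')=D(v)$, then $v'=v$.*

*Proof.* Otherwise take the least $k$ with $M_k(v')\ne M_k(v)$. Then $U_k(v')=U_k(v)$. The two families have the same degree vector and hence the same cardinality, which contradicts Lemma 3.1. □

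In particular, whether a simple game is weighted depends only on its matrix. The matrix is therefore a canonical representation of WVGs, computed by counting alone. It can also be decoded.

**Proposition 3.3.** *Given a non-negative integer matrix $D$, one can find a WVG with Winder matrix $D$, or decide that there is none, in time polynomial in $n$ and the sum of the entries.*

*Proof.* We give a procedure that lists the MWCs when $D=D(v)$ for a WVG $v$. For arbitrary $D$, run it for the resulting time bound. Then check that the output is an antichain with matrix $D$ and is weighted, using the polynomial algorithm of Peled and Simeone [15], which also returns weights.

Sort the columns, so that $v$ is directed. Fix, for the analysis, integer weights $w^*$ for $v$ with polynomially many bits [13]. Suppose $M_1,\dots,M_{k-1}$ are known, and let $d\neq0$ be row $k$.

By Lemma 2.6, a $k$-set lies in $U_k$ exactly when none of its initial segments is a known MWC. Store the known MWCs in a binary prefix tree. The branches leaving this tree express $U_k$ as the $k$-sets in a disjoint union of at most $nm+1$ subcubes.

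For any rational vector $z$, we can now list $|M_k|$ members of $U_k$ of greatest $z$-weight in polynomial time. The heaviest $k$-set in a subcube is found greedily, and once it has been listed the rest of its subcube splits into at most $n$ subcubes (Lawler's method [11]). Call the resulting family $M(z)$.

If $\deg M(z)=d$, then $M(z)=M_k$ by Lemma 3.1. Otherwise put $c=d-\deg M(z)$. Then $z\cdot c\le0$ by the choice of $M(z)$, while $w^*\cdot c\ge1$ by Lemma 3.1. Since $\|c\|_1\le2nm$, the vector $c$ separates $z$ from the cube of radius $1/(4nm)$ about $w^*$.

Run the ellipsoid method [7] with these cuts, starting from a ball of radius $2^{\mathrm{poly}(n)}$ that contains the cube. After polynomially many cuts the ellipsoid would have smaller volume than the cube. So a point $z$ with $\deg M(z)=d$ is reached before then. □

Proposition 3.2 does not extend to intersections of two WVGs, even when both rank the players in the same way.

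**Example 3.4.** In $[23;1,2,\dots,9]$, where player $i$ has weight $i$, the following are MWCs of weight 23:
$$S_1=\{1,2,5,6,9\},\quad S_2=\{1,3,4,7,8\},\quad T_1=\{1,2,5,7,8\},\quad T_2=\{1,3,4,6,9\}.$$
Making just one such coalition $S$ losing gives another WVG. Its quota is 226, and player $i$ has weight $10i-1$ if $i\in S$ and $10i$ otherwise. So making $S_1,S_2$ losing gives a linear intersection of two WVGs, and so does making $T_1,T_2$ losing.

No new MWC appears, because a proper superset of any of the four coalitions still has weight at least 24 without player 1. As $\deg\{S_1,S_2\}=\deg\{T_1,T_2\}$, the two games have the same Winder matrix.

## 4 Holler and Deegan-Packel values

Chow's theorem needs only one number per player and one total, so one might hope to replace $D(v)$ by its column sums. There are $2^{O(n^2)}$ WVGs on $[n]$ [13], and the next result shows that this hope fails as badly as possible, up to the constant in the exponent.

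**Proposition 4.1.** *There are $2^{\Omega(n^2)}$ WVGs on $[n]$, each with at most $n^2$ MWCs, that have the same Holler values, the same Deegan-Packel values and the same strict desirability ordering.*

*Proof.* We may assume that $n=2h$ is large, adding a dummy if $n$ is odd. Put $t=\lfloor h/256\rfloor$. Take $h$ *light* players with weights $1,2,\dots,2^{h-1}$, and let the quota be $q=2^{h+1}$. Choose any $t$-sets $A_1,\dots,A_h$ of light players, and give the $j$th of $h$ *heavy* players the weight $q-w(A_j)$.

Any two heavy players win, and the light players alone lose. Heavy player $j$ wins with a light set $Q$ exactly when $w(Q)\ge w(A_j)$. Different choices therefore give different games, and there are $\binom ht^h\ge2^{8th}$ choices.

Suppose $w(Q)>w(A_j)$, and let $\ell$ be the heaviest player on which $Q$ and $A_j$ differ. Then $Q$ contains $\ell$ and all members of $A_j$ heavier than $\ell$, and these already outweigh $A_j$. So $j$ has at most $h$ minimal light completions, each of size at most $t+1$. Thus every game has at most $n^2$ MWCs, all of size at most $t+2$.

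Each Holler value is an integer in $[0,n^2]$. Each Deegan-Packel value lies in $[0,n^2]$ and has denominator dividing $\mathrm{lcm}(1,\dots,t+2)\le4^{t+2}$. There are at most $n^n$ strict orderings. Together these data take at most $2^{4th+O(n\log n)}$ values, so one value is shared by $2^{4th-O(n\log n)}=2^{\Omega(n^2)}$ games. □

It also follows that any encoding of the WVGs with at most $n^2$ MWCs needs $\Omega(n^2)$ bits. For these games the Winder matrix uses $O(n^2\log n)$ bits.

## 5 Linear games with a common matrix

We now show that for linear games the matrix gives no worst-case estimate of either classical power index. When games on different numbers of players are compared, index vectors are padded with zeros.

**Theorem 5.1.** *For every $n$ and $0<\varepsilon<1$ there are $\nu>n$, a matrix $D$, and a map $u\mapsto\hat u$ from simple games on $[n]$ to simple games on $[\nu]$, such that for every $u$:*

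1. *$D(\hat u)=D$;*
2. *$\hat u$ is directed if $u$ is directed, and non-linear if $u$ is non-linear;*
3. *$\hat u(X)=u(X\cap[n])$ for all but an $\varepsilon$ fraction of the coalitions $X$;*
4. *$\|\beta(\hat u)-\beta(u)\|_1\le\varepsilon$ and $\|\phi(\hat u)-\phi(u)\|_1\le\varepsilon$.*

The idea is to add a large reserve of MWCs that a random coalition almost never contains. They are pairwise incomparable under $\sqsupseteq$, so any selection from them is compatible with linearity. We choose the selection that cancels the effect of $u$ on the matrix.

*Proof.* Put $\theta=\varepsilon/(8n)$, $a=\lceil14/\theta\rceil$ and $b=2^{a+1}$. For an integer $t\ge n+2$, let
$$k=7t,\qquad L=at,\qquad \nu=L+6bt,\qquad P=2^L.$$
We take $t$ sufficiently large in terms of $n$ and $\varepsilon$. In particular we require
$$3\nu^2P\le b^{t-2},\tag{2}$$
which holds for large $t$ because $b^{t-2}=2^{t-2a-2}P$ and $\nu=O(t)$. All MWCs of $\hat u$ will have size $k$.

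*Step 1: incomparable coalitions.* Divide the players $L+1,\dots,\nu$ into $2t$ consecutive blocks. Divide each block into $b$ consecutive runs of three players. For $z\in[b]^t$, let $C(z)$ consist of $[t]$ together with, for each $s\in[t]$, run $z_s$ of block $2s-1$ and run $b+1-z_s$ of block $2s$. Then $|C(z)|=k$.

Suppose $z_s<z'_s$. On the initial segment ending with run $z_s$ of block $2s-1$, the set $C(z)$ has three more members than $C(z')$. On the initial segment ending with run $b+1-z'_s$ of block $2s$, it has three fewer. Replacing one member of a set changes each such count by at most one. Hence, for $z\ne z'$, the sets $C(z)$ and $C(z')$ are incomparable under $\sqsupseteq$, and remain so if one member of each is replaced.

*Step 2: switches.* For $y\in[b]^{t-2}$, write $C_{11},C_{12},C_{21},C_{22}$ for $C(1,1,y)$, $C(1,2,y)$, $C(2,1,y)$, $C(2,2,y)$. Then
$$\deg\{C_{11},C_{22}\}=\deg\{C_{12},C_{21}\}.$$
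For a player $i\ne t+1$, define
$$C^*=\begin{cases}C_{11}-i+(t+1)&\text{if }i\in C_{11},\\ C_{11}-1+i&\text{otherwise.}\end{cases}$$
The *switch* $(i,y)$ has two settings, $\{C^*,C_{22}\}$ and $\{C_{12},C_{21}\}$. Changing the setting changes the degree of $i$ by one, and changes the degree of player $1$ or $t+1$ by one in the opposite direction. No other degree changes. When $i=1$, the other player is $t+1$.

Give every player $i\ne t+1$ exactly $2\nu P$ switches. Take also $P$ *spare* sets of the form $C(1,1,y)$. By (2), all these switches and spare sets can use distinct strings $y$. In the *initial setting*, half of the switches of each player $i$ are set to give $i$ the higher degree and half the lower. From there, these switches can change the degree of $i$ by any integer of absolute value at most $\nu P$.

Let $R$ consist of the spare sets and all sets in either setting of a switch. By Step 1, $R$ is an antichain under $\sqsupseteq$. Put
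$$G=\{S:\ |S|=k,\ S\sqsupseteq T\text{ for some }T\in R\}\setminus R.$$
A set strictly above a member of $G\cup R$ is strictly above a member of $R$, and so lies in $G$. Hence $G\cup R'$ is shifted for every $R'\subseteq R$. Note also that every set in $G\cup R$ has at least $t-1$ members in $[t]$, and that no set in $R$ is contained in $[L]$.

*Step 3: the game $\hat u$.* Let $d$ be the degree vector of the family formed by $G$, all $P$ spare sets, and the switches in their initial setting. This vector does not depend on $u$. Define
$$F_u=\{S\subseteq[L]:\ |S|=k,\ u(S\cap[n])=1\}.$$
This family is disjoint from $R$. Put $e=|F_u\setminus G|\le P$, and replace $e$ of the spare sets by the members of $F_u\setminus G$. The number of sets is unchanged, and each degree changes by at most $P$.

Use the switches of each $i\notin\{1,t+1\}$ to restore its degree to $d_i$. This takes at most $P$ changes for each such $i$. The degree of player 1 is now wrong by at most $\nu P$, and we restore it with the switches of player 1. The degree of $t+1$ is then correct too, since the sum of all degrees has not changed.

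We obtain a family $F_u\cup G\cup R'$, with $R'\subseteq R$, whose degree vector is $d$. Let $\hat u$ be the game with these MWCs. Its matrix has $d$ as row $k$ and zeros elsewhere, which proves (1).

*Step 4: linearity.* If $u$ is directed, then $F_u$ is shifted. Indeed, replacing $j$ by $i<j$ preserves $u(S\cap[n])=1$, by directedness if $j\le n$ and by monotonicity otherwise. A union of shifted families is shifted, so $\hat u$ is directed.

Call $X\subseteq[\nu]$ *typical* if $|X\cap[t]|\le t-2$ and $|X\cap[L]|\ge k$. A typical coalition contains no member of $G\cup R$. Since $k\ge n$, it contains a member of $F_u$ exactly when $u(X\cap[n])=1$. Thus
$$\hat u(X)=u(X\cap[n])\quad\text{for typical }X.\tag{3}$$
For $S\subseteq[n]$, the coalition $S\cup\{t+1,\dots,t+k\}$ is typical. So two players that are incomparable in $u$ are incomparable in $\hat u$. This proves (2).

*Step 5: power.* Let $X$ contain each player independently with probability $p\in[\theta,1-\theta]$. The mean of $|X\cap[L]|$ is at least $14t=2k$. By a union bound and the Chernoff bound, $X$ fails to be typical with probability at most
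$$\xi=t(1-\theta)^{t-1}+\exp(-t).$$
Since $\nu=O(t)$, we have $\nu\xi\to0$ as $t\to\infty$. Taking $p=1/2$ proves (3) of the theorem.

Regard $u$ as a game on $[\nu]$ by adding dummies. The coalitions $X+i$ and $X-i$ are distributed as $X$ conditioned on an event of probability at least $\theta$. So equation (3) gives
$$|I_i^p(\hat u)-I_i^p(u)|\le2\xi/\theta\qquad(i\in[\nu],\ \theta\le p\le1-\theta).$$
At $p=1/2$, the two vectors are at $\ell_1$-distance at most $2\nu\xi/\theta$, and $\sum_iI_i^{1/2}(u)\ge2^{1-n}$. After scaling,
$$\|\beta(\hat u)-\beta(u)\|_1\le2^{n+1}\nu\xi/\theta,$$
which is at most $\varepsilon$ for large $t$.

Integrating over $p$ gives $|\phi_i(\hat u)-\phi_i(u)|\le2\theta+2\xi/\theta$. Both index vectors are non-negative with sum one, and $\phi(u)$ is supported on $[n]$. Therefore
$$\|\phi(\hat u)-\phi(u)\|_1\le2\sum_{i\le n}|\phi_i(\hat u)-\phi_i(u)|\le4n\theta+4n\xi/\theta,$$
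which is at most $\varepsilon$ for large $t$. This proves (4). □

**Corollary 5.2.** *For every $\varepsilon>0$ there are two linear games with the same Winder matrix such that player 1 has Banzhaf and Shapley-Shubik indices at least $1-\varepsilon$ in the first, and at most $\varepsilon$ in the second. A non-linear game has this matrix too.*

*Proof.* Assume $\varepsilon<1$, and apply Theorem 5.1 with error $\varepsilon/2$ and $n\ge\max(4,2/\varepsilon)$. Use the game in which player 1 is a dictator, the majority game, and the non-linear game with MWCs $\{1,2\}$ and $\{3,4\}$. □

The two linear games have identical Holler indices, Deegan-Packel indices and strict desirability orderings. By Proposition 3.2, neither can be weighted.

## 6 Complexity of summarizing a game

The Winder matrix is only one possible summary of $W^m$. To cover all summaries, we let an algorithm read the MWCs one at a time, in an arbitrary order, in one or more passes. Its *memory* is the number of bits it carries from one coalition to the next. Computation is otherwise unrestricted, and a randomized algorithm may err with probability $1/3$.

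**Proposition 6.1.** *The following can be done deterministically.*

1. *In one pass with $O(n^2\log(m+1))=O(n^3)$ bits, decide whether a simple game is weighted and, if so, find weights and the Banzhaf and Shapley-Shubik indices.*
2. *In two passes with $\mathrm{poly}(n)$ bits, find the Banzhaf values and Shapley-Shubik indices of a game promised to be linear.*

*Proof.* For the first part, count $D(v)$ and apply Propositions 3.2 and 3.3 and formula (1). The computation after the pass takes time polynomial in $n$ and $m$.

For the second part, the first pass gives $D(v)$ and hence the ordering. Once the ordering is known, formula (1) expresses each required value as a sum with one term for each MWC. The second pass adds these terms. □

The second pass cannot be avoided. We use the usual simulation of a streaming algorithm by two communicating parties [1]. In the problem INDEX, Alice has a subset of a $K$-element set and sends one message, from which Bob must decide whether a given element belongs to it. This takes $\Omega(K)$ bits, even with shared randomness [10].

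**Proposition 6.2.** *Any randomized one-pass algorithm that computes the exact Banzhaf value, or the exact Shapley-Shubik index, of a given player in every linear game needs $\Omega(2^{n/2}/n^{3/2})$ bits.*

*Proof.* Adding a dummy if necessary, let $n=2h+1$, and put $s=\lfloor h/2\rfloor$. The players are $0$, the elements of $[h]$, and copies $1',\dots,h'$. As in [2, Proposition 6.4], we ask for the power of a vetoer, which will be player $0$.

Group the $s$-subsets of $[h]$ by their sum modulo $h$, and let $\mathcal C$ be a largest group [6]. Then $|\mathcal C|=\Omega(2^h/h^{3/2})$, and no two members differ by replacing a single element. Alice holds $\mathcal A\subseteq\mathcal C$. She feeds in $\{0\}\cup A\cup A'$ for each $A\in\mathcal A$, where $A'$ is the copy of $A$, and sends the memory to Bob.

Given a permutation $\pi$ of $[h]$, Bob places the players at positions $0,1,\dots,2h$ in the order
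$$0,\ \pi_h,\dots,\pi_1,\ \pi_1',\dots,\pi_h'.$$
An element and its copy have positions summing to $2h+1$. So each of Alice's coalitions has position sum $s(2h+1)$. Bob feeds in all coalitions of size $2s+1$ that contain $0$ and have a smaller position sum. Moving a member to an earlier position lowers the sum, so the whole list is shifted in this order. The game is therefore linear, whatever $\mathcal A$ is.

Let $\ell(S)$ be the last position occupied by $S$. By formula (1),
$$I_0^p=\sum_{S\in W^m}p^{2s}(1-p)^{\ell(S)-2s}.$$
So either quantity in the statement has the form $\sum_Sf(\ell(S))$ for a known, strictly decreasing function $f$. Bob subtracts the contribution of his own coalitions and learns
$$\Phi(\pi)=\sum_{A\in\mathcal A}f\bigl(h+\max\{j:\pi_j\in A\}\bigr).$$

To decide whether $A_0\in\mathcal A$, Bob takes a permutation $\pi$ whose first $s$ entries form $A_0$. He obtains $\sigma$ from $\pi$ by exchanging entries $s$ and $s+1$. This exchange alters the maximum above for only two $s$-sets: $A_0$, and the set $A_1$ of the first $s$ entries of $\sigma$. But $A_1\notin\mathcal C$. Hence $\Phi(\pi)\ne\Phi(\sigma)$ exactly when $A_0\in\mathcal A$.

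Bob continues the computation from Alice's message once with $\pi$ and once with $\sigma$. Running a constant number of independent copies reduces the error of each answer to $1/10$. This solves INDEX on $\mathcal C$, so the memory is $\Omega(|\mathcal C|)$. □

Finally we consider the linearity test in Algorithm 1 of [2]. Here additional passes help very little. We use the fact that deciding whether two subsets of a $K$-element set are disjoint takes $\Omega(K)$ bits of randomized communication, in any number of rounds [8].

**Proposition 6.3.** *Any randomized $r$-pass algorithm that decides whether a simple game is linear needs $\Omega(2^n/(rn^{5/2}))$ bits.*

*Proof.* Let $s=\lfloor n/2\rfloor$, and let $\mathcal C$ be a largest family of $s$-subsets of $[n-2]$ with a common sum. Then $|\mathcal C|=\Omega(2^n/n^{5/2})$, and $\mathcal C$ is an antichain under $\sqsupseteq$. Put
$$R=\{A+(n-1),\ A+n:\ A\in\mathcal C\}.$$
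Let $G$ consist of the $(s+1)$-sets outside $R$ that lie above some member of $R$.

The only strict relations within $R$ are $A+(n-1)\sqsupseteq A+n$, and no set lies strictly between these two. It follows that $G\cup R'$ is shifted whenever $R'\subseteq R$ contains $A+(n-1)$ for every $A$ with $A+n\in R'$.

Fix $A_0\in\mathcal C$, and let Alice and Bob hold $\mathcal A,\mathcal B\subseteq\mathcal C\setminus\{A_0\}$. Alice supplies $A+n$ for each $A\in\mathcal A$. Bob supplies $G$, together with $A+(n-1)$ for each $A\in\mathcal C\setminus\mathcal B$.

If $\mathcal A$ and $\mathcal B$ are disjoint, the list is shifted and the game is linear. Suppose instead that $A\in\mathcal A\cap\mathcal B$. Then $A+n$ wins and $A+(n-1)$ loses, while $A_0+(n-1)$ wins and $A_0+n$ loses. So players $n-1$ and $n$ are incomparable.

The two parties can simulate $r$ passes by exchanging the memory at most $2r$ times, which gives the bound. □

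One pass with $2^n$ bits suffices to store the game, so for polynomially many passes this bound is tight up to a polynomial factor.

## 7 Conclusion

Table 1 summarizes the results. The counts that order the players of a linear game contain the whole game when it is weighted. For linear games in general, they do not even distinguish a near-dictator from a player with almost no power.

Table 1: Summary of results

| | WVG | Linear game |
|---|---|---|
| Does $D$ give the strict desirability ordering? | yes [2, 17] | yes [2, 17] |
| Does $D$ decide membership of the class? | yes | no |
| Does $D$ give the game? | yes | no, even for intersections of two WVGs |
| Does $D$ give Banzhaf and Shapley-Shubik indices? | yes | not even approximately |
| Memory for recognition | $O(n^3)$, one pass | $\Omega(2^n/(rn^{5/2}))$, $r$ passes |
| Memory for exact Banzhaf or Shapley-Shubik values | $O(n^3)$, one pass | $\Omega(2^{n/2}/n^{3/2})$, one pass; $\mathrm{poly}(n)$, two passes |

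Three questions remain open. We do not know whether Corollary 5.2 holds for intersections of a bounded number of WVGs. We do not know whether weightedness can be tested deterministically in one pass with $O(n^2)$ bits. It is also open whether the exponent $n/2$ in Proposition 6.2 can be raised to $n$.
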